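\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\F}{{\cal F}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\av}[1]{[\![#1]\!]}

\begin{document}

\title{The delay of ALOHA with multiple departure: the heavy-traffic limit and an exact law in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study slotted ALOHA with Poisson input of rate $\lambda$ on a sphere, where a successful message leaves together with all messages in a cap of relative area $S$ around it. For the centralised protocol with transmission probability $1/N$, where $N$ is the backlog, we prove that the mean delay is bounded and converges as $\lambda\to\infty$, and we identify the limit. This settles the convergence part of a conjecture of Foss, Turlikov and Grankin. Our main result covers all input rates at once: if the dimension grows and $S\to0$, then the mean delay is $((e-1/\lambda)^++o(1))/S$, uniformly in $\lambda$. Above the rate $e^{-1}$, the delay is asymptotically exponential, and no stationary adaptive ALOHA protocol that ignores locations and recurrently empties the system has an asymptotically smaller mean. The same holds in all homogeneous spaces whose clustering coefficient and negative spectrum vanish.
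\end{abstract}

\section{Introduction}

Sensors that are close to each other, or that hold nearly equal vectors of readings, have essentially the same report to make. Once one report is delivered, the others may be cancelled. Overload then does not destroy the system, and the main question is how long a report has to wait.

In the classical random multiple access model \cite{Tsy,Cap}, a success removes one message. Adaptive ALOHA protocols stabilise that model at input rates below $e^{-1}$, under various kinds of feedback \cite{Haj,FHT}. Foss, Turlikov and Grankin \cite{FTG} placed the messages on a two-dimensional sphere and let a success remove all messages within distance $r$. They proved that centralised ALOHA is then stable at every Poisson rate $\lambda$. They conjectured that its mean delay tends to a finite limit $Z_r$ as $\lambda\to\infty$ and does not exceed $Z_r$ for large $\lambda$, and they asked for the value of $Z_r$. They also stated, without proof, that $Z_r<e/S$, where $S$ is the area of the cleared cap. Delay estimates for a variant with unsourced access appear in \cite{BGT}. We know of no earlier proof that $Z_r$ exists.

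If the $N$ waiting messages were independent and uniform, a success would remove about $1+SN$ of them. For $\lambda>e^{-1}$, the balance $\lambda=e^{-1}(1+SN)$ would give the mean delay
\begin{equation}\label{law}
(e-1/\lambda)/S .
\end{equation}
However, messages survive only in the gaps left by earlier successes, and they also supply the next successes. In high dimension, many more than $1/S$ messages can be placed so that no two are neighbours \cite{JJP}. In some homogeneous spaces, such states make (\ref{law}) wrong by an unbounded factor (see Section \ref{sec:delay}).

We prove that the limit $Z_r$ exists in every dimension and equals the mean mass of an explicit Markov chain (Theorem \ref{T1}). We then prove that (\ref{law}) is asymptotically exact for small caps in high dimension, uniformly in $\lambda>e^{-1}$, and find the distribution of the delay (Theorem \ref{T2} and its Corollary). We do not prove the one-sided inequality in the conjecture, and we neither prove nor use the bound $Z_r<e/S$.

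Balance equations for points and pairs of points were used for a different spatial birth-and-death process in \cite{BMN}; see \cite{Rob} for a model with external removals. Counting neighbouring pairs through the least eigenvalue is the idea of Hoffman's bound (see \cite{Lov}). Our main work is to show that old messages, to which that count does not apply, form a negligible part of the stationary backlog.

\section{The Model and the Class of Protocols}

Messages are located in a standard Borel probability space $({\mathbb X},\sigma)$ with a measurable, symmetric and reflexive neighbour relation $\sim$. Let $B(x)=\{y:y\sim x\}$. We assume that the space is {\it homogeneous}: $\sigma(B(x))=S$ for all $x$. We also assume that it splits into finitely many sets $\Gamma_1,\ldots,\Gamma_M$ of positive measure, within each of which all points are neighbours. Let $\alpha\le M$ be the largest number of pairwise non-neighbouring points.

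The main example is the sphere ${\mathbb S}^d\subset{\mathbb R}^{d+1}$ with the uniform measure, where $x\sim y$ if the angle between $x$ and $y$ is at most $\theta$. The model of \cite{FTG} has $d=2$.

Integrals, inner products and norms $\|\cdot\|$ of functions refer to $\sigma$ and $L^2(\sigma)$. The operator
$$Kf(x)=S^{-1}\int_{B(x)}f$$
is a self-adjoint contraction with $K1=1$. Let $\eta\ge0$ be the smallest number such that its spectrum lies in $[-\eta,1]$. Define the {\it clustering coefficient}
$$\tau=\sup_z S^{-1}\langle\ind_{B(z)},K\ind_{B(z)}\rangle .$$
The quantity under the supremum is the probability that two independent uniform points of $B(z)$ are neighbours. Put $\kappa=\eta+\tau$. Separating the constant part of $f$ gives
\begin{equation}\label{hoff}
\langle f,Kf\rangle\ge\Big(\int f\Big)^2-\eta\|f\|^2 .
\end{equation}
Taking $f=\ind_{B(z)}$, we get $S\le\kappa$.

At the beginning of slot $n$ there are $N_n$ messages, and each transmits independently with probability $p_n$. If exactly one transmits, it leaves with all its neighbours. Then $\xi_n$ new messages arrive at independent locations with law $\sigma$. The $\xi_n$ are i.i.d.\ Poisson with mean $\lambda$. The {\it age} of a message is $1$ in the first slot in which it may transmit. Its {\it delay} is its age in the slot in which it leaves.

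We call a protocol {\it admissible} if $p_n$ is determined by the past channel feedback, the numbers $N_k$, $k\le n$, and independent randomisation, and if it operates in a stationary regime in which the system a.s.\ empties infinitely often. Its success probability $Q_n=N_np_n(1-p_n)^{N_n-1}$ is at most $q_{N_n}$, where $q_0=0$, $q_1=1$ and $q_k=(1-1/k)^{k-1}$. For $k\ge1$, the numbers $q_k$ decrease and $0<q_k-e^{-1}\le1/k$.

The {\it centralised protocol} has $p_n=1/N_n$, so $Q_n=q_{N_n}$. As in \cite[Theorem 1]{FTG}, $M$ successes without arrivals empty the system from any state. So this protocol has a unique stationary regime and is admissible. The time since the system was last empty has a geometric tail, and hence the backlog and the ages have all moments finite.

\section{Balance Equations}

Consider an admissible protocol at a fixed time, which we omit from the notation. Message $i$ has location $x_i$, age $a_i$, and $k_i$ neighbours among the other messages. An {\it edge} is an unordered pair of neighbouring messages. Let $D$ be the delay of a typical message, and put
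$$m=S\,\E D,\qquad q=\E Q,\qquad \av{\phi_i}=\E\Big[\frac QN\sum_i\phi_i\Big].$$
Empty averages are zero, so $\av{1}=q$.

\begin{lemma}\label{L1}
Let $\E D<\infty$. Then
\begin{equation}\label{bal}
\av{k_i+1}=\lambda,\qquad \av{a_i(k_i+1)}=\E N=\lambda m/S .
\end{equation}
The mean number of edges removed in a slot is at most $\lambda^2m$. Consequently,
\begin{equation}\label{sq}
\av{(k_i+1)^2}\le2\lambda^2m+\lambda,\qquad 2m\ge 1/q-1/\lambda .
\end{equation}
\end{lemma}

{\sc Proof.} Given the state, message $i$ leaves with probability $Q(k_i+1)/N$. On average, $\lambda\PP(D\ge a)$ messages of age $a$ are present and $\lambda\PP(D=a)$ of them leave. This gives (\ref{bal}).

The mean number of edges created in a slot is
$$S\big(\lambda(\E N-\lambda)+\lambda^2/2\big)\le\lambda^2m .$$
By stationarity, it equals the mean number removed. A departing message $i$ removes $k_i$ edges, and each edge is counted at most twice. So $\av{k_i(k_i+1)}\le2\lambda^2m$. Finally, $\lambda^2\le q\av{(k_i+1)^2}$ by the Cauchy--Schwarz inequality. \hfill$\square$

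Let $\F_n$ be generated by the whole sequence $\{\xi_t\}$, the probabilities $p_t$, $t\le n$, and the following data for each slot before $n$: which messages transmitted, which left, and where the successful one was located. For a message $i$ present at time $n$, let $U_i$ be the complement of the union of the sets $B(z)$ cleared since its arrival. Put $s_i=\sigma(U_i)$ and $g_i=\ind_{U_i}/s_i$.

\begin{lemma}\label{L2}
(1) Given $\F_n$, the locations of the messages present are independent, with densities $g_i$.\\
(2) A message is ever present with $s_i\le\delta$ with probability at most $\delta$.\\
(3) Fix $L$ values of the age. The probability that at least $j$ messages present have such ages and $s_i\le\delta$ is at most $(\lambda L\delta)^j/j!$.
\end{lemma}

{\sc Proof.} Statement (1) follows by induction from a time when the system is empty. Transmission decisions do not depend on the unrevealed locations. After a success at $z$, all that is learnt about a remaining message is that it lies outside $B(z)$.

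Let $\zeta_i(n)$ equal $1$ before message $i$ arrives, $1/s_i$ while it is present, and $0$ afterwards. Given $\F_n$, the successful message and its location $z$, the others stay independently with probabilities $\sigma(U_i\setminus B(z))/s_i$. So any product of distinct $\zeta_i$ is a supermartingale starting from $1$. The maximal inequality gives (2). Further, $j$ given messages are all present with $s_i\le\delta$ with probability at most $\delta^j$. The mean number of $j$-subsets of the arrivals in $L$ slots is $(\lambda L)^j/j!$, and (3) follows. \hfill$\square$

\begin{lemma}\label{L3}
(1) For the centralised protocol and $\lambda<e^{-1}$,
$$\E D\le\frac{2+\lambda}{2(e^{-1}-\lambda)} .$$
(2) Fix $\lambda'>e^{-1}$. Along any sequence of spaces and admissible protocols with $S\to0$ and $\lambda\ge\lambda'$, we have $N\to\infty$ in probability.
\end{lemma}

{\sc Proof.} (1) Let $J_n$ be the indicator of success. Square the inequality $N_{n+1}\le N_n-J_n+\xi_n$ and take expectations. This gives $2(e^{-1}-\lambda)\E N\le\lambda+\lambda^2+q$, and $q\le\lambda$ by (\ref{bal}).

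(2) From slot $0$ on, mark arrivals independently with probability $\lambda'/\lambda$. Let $N'_t\le N_t$ be the number of marked messages present. In one slot, message $i$ is removed by another message with probability at most $S\,\E\zeta_i\le S$. So this happens to some marked message before time $T$ with probability at most $\lambda'T^2S$.

A marked message succeeds with probability $N'p(1-p)^{N-1}\le q_{N'}$. Until the first removal of the above kind, $N'_t$ can therefore be coupled to stay above the classical chain that starts from $0$, has input rate $\lambda'$, and loses one message with probability $q_k$ in state $k$. That chain tends to infinity a.s., since $q_k\to e^{-1}<\lambda'$. As $N_T$ has the stationary law, it remains to let $S\to0$ and then $T\to\infty$. \hfill$\square$

\section{Heavy Traffic}

We introduce a Markov chain $\{\mu_n\}$ of finite measures on ${\mathbb X}$, and write $|\mu|$ for the total mass. With probability $e^{-1}$, choose a point $z$ with law $\mu_n/|\mu_n|$ and put
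\begin{equation}\label{chain}
\mu_{n+1}=\mu_n|_{{\mathbb X}\setminus B(z)}+\sigma .
\end{equation}
Otherwise, or if $\mu_n=0$, put $\mu_{n+1}=\mu_n+\sigma$.

\begin{theorem}\label{T1}
The chain $\{\mu_n\}$ has a unique stationary law. Its mean mass $Z$ is finite, and $\E|\mu_n|\to Z$ geometrically fast from any initial state. For the centralised protocol, $\E D\le e\alpha$ for all $\lambda$, and
$$\lim_{\lambda\to\infty}\E D=Z\ge\frac e{2S}.$$
On the two-dimensional sphere, $\alpha\le4/S$, so $Z\le4e/S$.
\end{theorem}

{\sc Proof.} By Tur\'an's theorem, $\sum_i(k_i+1)\ge N^2/\alpha$. So (\ref{bal}) gives $\lambda\ge\E N/(e\alpha)$, that is, $\E D\le e\alpha$. On ${\mathbb S}^2$, caps of angular radius $\theta/2$ around non-neighbouring points are disjoint, and each has area $\sin^2(\theta/4)\ge S/4$.

We use Harris' theorem in the following form \cite{HM}. Suppose that a kernel $P$ and a function $V\ge0$ satisfy $PV\le\gamma_0V+C_0$ with $\gamma_0<1$, and that on each set $\{V\le c\}$ the laws $P(x,\cdot)$ dominate a common non-zero measure. Then $P$ has a unique stationary law $\pi$, and for some $C_1$ and $\gamma<1$ we have $|P^nf-\pi f|\le C_1\gamma^n(1+V)$ whenever $|f|\le1+V$.

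Take $V(\mu)=|\mu|$. The mean mass removed in one step is at least
$$\frac1{e|\mu|}\sum_j\mu(\Gamma_j)^2\ge\frac{|\mu|}{eM},$$
which gives the drift condition. For $n\ge1$ we have $\mu_n\ge\sigma$. So steps $1,\ldots,M$ choose points $(z_1,\ldots,z_M)\in\Gamma_1\times\cdots\times\Gamma_M$ with density at least $(e(|\mu_0|+M))^{-M}$. In that case all of $\mu_1$ is removed, and $\mu_{M+1}$ depends only on $z_1,\ldots,z_M$. Harris' theorem applies to the $(M+1)$-step kernel. After changing the constants, we obtain uniqueness and
\begin{equation}\label{geo}
\big|\E[\,|\mu_n|\mid\mu_0]-Z\big|\le C_1\gamma^n(1+|\mu_0|).
\end{equation}

Now fix $n$ and let $\lambda\to\infty$ in the stationary system. Let $\mu_0$ put mass $1/\lambda$ at each message present at time $0$, and condition on these locations. Define $\mu'_t$ from $\mu'_0=\mu_0$ by the recursion of the chain, but using the successes of the actual system. The arrivals of slot $j$, $0\le j<t$, correspond to a term $\sigma|_{U_{j,t}}$ of $\mu'_t$. Let $n_{j,t}$ of them be present at time $t$. Obtain $\nu_t$ from $\mu'_t$ by rescaling each such term to mass $n_{j,t}/\lambda$. Then $|\nu_t|=N_t/\lambda$. By the induction in Lemma \ref{L2}, a success in slot $t$ has location law $\nu_t/|\nu_t|$, given the revealed history.

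A success reduces $n_{j,t}$ by at most one and then thins it binomially, in the ratio in which $\sigma(U_{j,t})$ shrinks. Hence, for $t\le n$,
$$\E|n_{j,t}-\lambda\sigma(U_{j,t})|\le n(1+\sqrt\lambda).$$
So the mean total variation norm of $\nu_t-\mu'_t$ tends to $0$, uniformly in $\mu_0$. For $t\ge1$ we also have $|\mu'_t|\ge1$ and $N_t\ge\xi_{t-1}$, whence $\E|q_{N_t}-e^{-1}|\to0$ uniformly. Thus we can couple $\mu'_t$ with $\mu_t$ step by step so that they agree up to time $n$, except with probability $|q_{N_0}-e^{-1}|+o(1)$.

Both masses are at most $|\mu_0|+n$. Moreover, $|\mu_0|\,|q_{N_0}-e^{-1}|\le1/\lambda$ and, on removing the conditioning, $\E|\mu_0|\le e\alpha$ and $\E|q_{N_0}-e^{-1}|\to0$. Therefore
$$\E D=\E N_n/\lambda=\E|\mu_n|+o(1).$$
Apply (\ref{geo}) and let $n\to\infty$ to get $\E D\to Z$. Since $q\to e^{-1}$, the lower bound follows from (\ref{sq}). \hfill$\square$

{\it Remark.} On the two-dimensional sphere, the rate $e^{-1}$ remains a threshold as $S\to0$. Below it, $\E D$ is bounded. For fixed $\lambda$ above it, (\ref{sq}) and Lemma \ref{L3} give
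$$\tfrac12(e-1/\lambda)-o(1)\le S\,\E D\le4e .$$

\section{Mean Delay}\label{sec:delay}

\begin{theorem}\label{T2}
Take any sequence of spaces with $\kappa=\eta+\tau\to0$, and let $\lambda>0$ vary arbitrarily along it.\\
(1) For the centralised protocol,
$$S\,\E D=(e-1/\lambda)^++o(1).$$
In particular, $SZ\to e$.\\
(2) For any admissible protocols, $S\,\E D\ge(e-1/\lambda)^+-o(1)$.\\
(3) For the centralised protocol, if $\liminf\lambda>e^{-1}$, then $\E|N/\E N-1|\to0$ and
$$\PP(D>t\,\E D)\to e^{-t},\qquad t\ge0 .$$
\end{theorem}

{\sc Proof.} The letter $C$ denotes absolute constants. We may assume that $\kappa\le1/2$. In Steps 1--5 we assume that $\lambda\ge1/4$. Steps 1--4 concern the centralised protocol, for which
\begin{equation}\label{cmp}
\E\Big[\frac1N\sum_i\phi_i\Big]\le e\av{\phi_i}\quad\text{if }\phi_i\ge0 .
\end{equation}
Put $\epsilon=\kappa^{1/3}$, so that $\eta,S\le\epsilon^3$. Write
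$$\Lambda=\lambda(m+1)/S\ge\E N,\qquad \bar k_i=\E[k_i\mid\F].$$

\smallskip
{\it Step 1: regular messages.} For $b\ge0$, let class $b$ consist of the $n_b$ messages with $2^b\le a_i<2^{b+1}$. Call such a message {\it regular} if $s_i\ge\epsilon n_b/(6\lambda2^b)$. This property is $\F$-measurable, and
\begin{equation}\label{reg}
\sum_{i\text{ regular in class }b}1/s_i\le6\lambda2^b/\epsilon .
\end{equation}

Let $j_b$ be the number of irregular messages in class $b$. If $j_b=j>\epsilon n_b$, then $j$ messages of this class have $s_i\le j/(6\lambda2^b)$. By Lemma \ref{L2}(3), this has probability at most $(j/6)^j/j!\le2^{-j}$. Hence
$$\E\sum_bj_b\le\epsilon\E N+\E\sum_{b:\,n_b>0}b+\sum_b\sum_{j>b}j2^{-j}.$$
The last sum equals $6$. The middle sum is at most $Ca_*^{1/4}$, where $a_*$ is the largest age (zero if $N=0$). Since $a_*\le N\cdot N^{-1}\sum a_i$, the Cauchy--Schwarz inequality, (\ref{cmp}) and (\ref{bal}) give $\E a_*^{1/2}\le\sqrt e\,\Lambda$. As $\Lambda\ge1/(4S)$, we conclude that
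\begin{equation}\label{irr}
\E\sum_bj_b\le\epsilon\Lambda+C\sqrt\Lambda+6\le C\epsilon\Lambda .
\end{equation}

\smallskip
{\it Step 2: ages seen from a uniform point.} Let
$$A(y)=\sum_{j:\,x_j\sim y}a_j,\qquad \psi=\sqrt{A+\lambda/S},$$
and $\Psi=(m+1)\sqrt{\lambda/S}$. We claim that
\begin{equation}\label{psi}
\E\int\psi\le C\Psi .
\end{equation}
At the locations of the messages, $\psi$ is already controlled. Indeed, $\sum_iA(x_i)=\sum_ja_j(k_j+1)$, so
\begin{equation}\label{psi2}
\av{\psi(x_i)^2}\le\Lambda .
\end{equation}
We transfer this bound to a uniform point by following new arrivals.

Let $\psi^-$ be the function $\psi$ just after the departures of the current slot, before ageing and arrivals. Let $\psi^+\ge\psi^-$ be its value in the next slot. Ageing and arrivals increase $A(y)$ by the new number of messages in $B(y)$. By stationarity,
\begin{align}
\Delta&:=\E\int(\psi-\psi^-)=\E\int(\psi^+-\psi^-)\nonumber\\
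&\le\frac{S\,\E N}{2\sqrt{\lambda/S}}\le\frac{S\Psi}2 .\label{Delta}
\end{align}

Let $\ell=\lceil\lambda\rceil\le4\lambda$ and $L=\lceil1/(2S)\rceil\le1/S$. Call a message a {\it probe} if it was among the first $\ell$ arrivals of its slot and $a_i\le L$. There are at most $\ell L$ probes. Each has seen at most $L-1$ successes, so $g_i\le2$. Probes arrive at rate
$$\E\min(\xi,\ell)\ge\E\big(\xi-\xi^2/(4\ell)\big)\ge\lambda/2 .$$
The sum of $(1-(a_i-1)/L)\psi(x_i)$ over the probes is stationary. Comparing its gains and losses, and using $\psi^+\ge\psi^-$, we get
\begin{align*}
\frac\lambda2\,\E\int\psi^-\le{}&\av{(k_i+1)\psi(x_i)}+\frac1L\E\sum_{\text{probes}}\psi(x_i)\\
&+\E\sum_{\text{probes that stay}}(\psi-\psi^-)(x_i).
\end{align*}
By the Cauchy--Schwarz inequality, (\ref{sq}) and (\ref{psi2}), the first term is at most $2\lambda\sqrt{(m+1)\Lambda}=2\lambda\Psi$. Similarly, by (\ref{cmp}), the second is at most
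$$L^{-1}\sqrt{\ell L\,\E N}\,\sqrt{e\Lambda}\le5\lambda\Psi .$$

For the third term, fix a probe $i$. Let $A_i$ be the function $A$ with message $i$ omitted. Let $R_i$ be the part of $A_i$ removed in this slot, with $R_i=0$ if $i$ itself succeeds. Put
$$w_i=\sqrt{A_i+a_i+\lambda/S}-\sqrt{A_i-R_i+a_i+\lambda/S}.$$
If $i$ stays, then $(\psi-\psi^-)(x_i)=w_i(x_i)$. Given $\F$, the function $w_i$ is independent of $x_i$. Also, $w_i\le\psi-\psi^-$ everywhere by concavity, because $A\le A_i+a_i$ and $A$ loses at least $R_i$. Since $g_i\le2$, the third term is at most $2\ell L\Delta\le4\lambda\Psi$. Thus $\E\int\psi^-\le22\Psi$, and (\ref{Delta}) gives (\ref{psi}).

\smallskip
{\it Step 3: old messages are few.} Let $I$ be the set of regular messages with $a_i>N/(\epsilon\lambda)$. Put
$$\Omega(y)=\sum_{i\in I:\,x_i\sim y}a_i^{-1/2},\qquad F=\sum_{i\in I}a_i^{-1/2}g_i .$$
By H\"older's inequality, $B(y)$ contains at most $\Omega(y)^{2/3}A(y)^{1/3}$ messages of $I$. Integrating and using H\"older's inequality again, we get
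\begin{equation}\label{hold}
S\,\E|I|\le\Big(\E\int\Omega^2\Big)^{1/3}\Big(\E\int\psi\Big)^{2/3}.
\end{equation}
On the spectrum of $K$ we have $t^2\le(1-\eta)t+\eta$, and $\langle F,KF\rangle\ge0$. So Lemma \ref{L2}(1) gives
\begin{align*}
\E\Big[\int\Omega^2\,\Big|\,\F\Big]&\le S\sum_{I}a_i^{-1}+S^2\|KF\|^2\\
&\le S\sum_Ia_i^{-1}+S^2\langle F,KF\rangle+\eta S^2\|F\|^2 .
\end{align*}
The number $S\langle g_i,Kg_j\rangle$ equals $\PP(x_i\sim x_j\mid\F)$ for $i\ne j$, and is at most $1$ for $i=j$. Also, $2(a_ia_j)^{-1/2}\le a_i^{-1}+a_j^{-1}$. So both $\sum_Ia_i^{-1}$ and $S\langle F,KF\rangle$ are at most
$$\sum_{i\in I}\frac{\bar k_i+1}{a_i}\le\frac{\epsilon\lambda}N\sum_i(\bar k_i+1),$$
whose mean is at most $e\epsilon\lambda^2$.

Let $F_b$ be the contribution of class $b$ to $F$. Then $\int F_b\le2^{-b/2}n_b$, and $\sup F_b\le6\lambda2^{b/2}/\epsilon$ by (\ref{reg}). Hence
$$\|F\|^2\le2\sum_{b'\le b}\sup F_{b'}\int F_b\le41\lambda N/\epsilon .$$
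Since $\eta\le\epsilon^3$, these bounds give $\E\int\Omega^2\le C\epsilon\lambda^2S(m+1)$. By (\ref{psi}) and (\ref{hold}),
\begin{equation}\label{old}
\E|I|\le C\epsilon^{1/3}\Lambda .
\end{equation}

\smallskip
{\it Step 4: the upper bound.} Let $Y$ be the set of regular messages outside $I$, and let $f=\sum_Yg_i$. By (\ref{reg}),
$$\sup f\le\sum_Y1/s_i\le12N/\epsilon^2 .$$
Apply (\ref{hoff}) to $f$ and subtract the diagonal terms $\langle g_i,Kg_i\rangle\le1/s_i$:
$$\sum_i\bar k_i\ge S\big(|Y|^2-12\eta N^2/\epsilon^2-12N/\epsilon^2\big).$$
Since $|Y|^2\ge N(2|Y|-N)$, it follows that
\begin{equation}\label{point}
SN\le\frac1N\sum_i\bar k_i+R,
\end{equation}
where $R=2S(N-|Y|)+12\epsilon SN+12\epsilon$. By (\ref{irr}) and (\ref{old}), $\E R\le C\epsilon^{1/3}\lambda(m+1)$. Taking expectations in (\ref{point}), we get $\lambda m\le e(\lambda-q)+\E R$. For all sufficiently small $\kappa$, this gives $m\le3$ and
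\begin{equation}\label{up}
m\le e(1-q/\lambda)+C\kappa^{1/9}.
\end{equation}

\smallskip
{\it Step 5: the lower bound.} Now consider any admissible protocol with $m\le3$. By (\ref{sq}), $q\ge1/10$. So $\rho:=\lambda/q-1$ lies in $[0,10\lambda]$.

Put $\delta=\kappa^{1/5}$ and $H=1/(\delta S)$. Let $G$ be the set of messages with $s_i\ge\delta$ and $a_i\le H$. By Lemma \ref{L2}(2) and Markov's inequality, a message is outside $G$ when it leaves with probability at most $\delta+\delta m\le4\delta$. Hence
$$\av{(k_i+1)\ind(i\notin G)}\le4\delta\lambda .$$
Put
$$h_i=\sum_{j\in G\setminus\{i\}}S\,Kg_j(x_i)\quad\text{for }i\in G,$$
and $h_i=0$ otherwise. Each summand is at most $S/\delta$. Given $\F$, the sum $\sum h_i$ has the same mean as the number of ordered neighbouring pairs in $G$. Since $\av{k_i}=\lambda-q=\rho q$, we get
\begin{equation}\label{h}
\rho q-8\delta\lambda\le\av{h_i}\le\rho q .
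\end{equation}

We count the edges within $G$ that are removed when a message $l\in G$ succeeds. They include the edges at $l$, and the edge $\{i,j\}$ for every path $x_l\sim x_i\sim x_j$ of distinct messages. An edge is counted twice only if $l,i,j$ form a triangle.

Given $\F$ and $x_i$, the mean number of ordered paths with middle point $i$ is at least $h_i^2-(S/\delta)h_i$. Given $\F$, three messages of $G$ form a triangle with probability at most $\tau S^2/\delta^2$. Further, $|G|$ is at most the number of arrivals in the last $\lfloor H\rfloor$ slots. So triangles reduce the mean number of edges removed in a slot by at most
$$\frac{\tau S^2}{\delta^2}\,\E|G|^2\le\frac{5\tau\lambda^2}{\delta^4}\le5\delta\lambda^2 .$$
Lemma \ref{L1} now gives
$$\lambda^2m\ge\av{h_i}+\av{h_i^2}-C\delta\lambda^2 .$$
Write $h_i^2=(h_i-\rho)^2+2\rho h_i-\rho^2$, and use (\ref{h}) and $q(1+\rho)=\lambda$. We obtain
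\begin{equation}\label{low}
m\ge\frac1q-\frac1\lambda+\frac{\av{(h_i-\rho)^2}}{\lambda^2}-C\kappa^{1/5}.
\end{equation}

\smallskip
{\it Step 6: statements (1) and (2).} It is enough to argue along subsequences. For the centralised protocol with $\lambda<1/4$, Lemma \ref{L3}(1) gives $m\le10S\to0$. Otherwise, let $\lambda\to\lambda_*\in[1/4,\infty]$, $q\to q_*$ and $m\to m_*$. Then $q_*\le\lambda_*$ and, by (\ref{up}) and (\ref{low}),
$$q_*^{-1}(1-q_*/\lambda_*)\le m_*\le e(1-q_*/\lambda_*).$$
If $\lambda_*\le e^{-1}$, these inequalities exclude $q_*<\lambda_*$, so $m_*=0$. If $\lambda_*>e^{-1}$, then $q_*=e^{-1}$ by Lemma \ref{L3}(2), so $m_*=e-1/\lambda_*$. This proves the formula in (1). Letting $\lambda$ grow fast enough along the sequence and using Theorem \ref{T1}, we get $SZ\to e$.

If (2) failed, then along a subsequence we would have $m\le e-1/\lambda-c$ for some $c>0$. Then $m\le3$ and $\liminf\lambda>e^{-1}$. Lemma \ref{L3}(2) gives $q\le\E q_N\to e^{-1}$, which contradicts (\ref{low}).

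\smallskip
{\it Step 7: statement (3).} Here $Q\to e^{-1}$ in probability, and $m$ is bounded away from $0$. By (1) and (\ref{low}), $\av{(h_i-\rho)^2}=o(\lambda^2)$. The differences $\bar k_i-\E[h_i\mid\F]$ are non-negative, and their average $\av{\cdot}$ is $o(\lambda)$ by (\ref{h}). Therefore
$$\av{\,|\bar k_i-\rho|\,}=o(\lambda).$$
Now (\ref{point}) gives $\E(SN-\rho)^+=o(\lambda)$. Since $S\,\E N=\lambda m=\rho+o(\lambda)$, we get $\E|N/\E N-1|\to0$.

Given $\F$, message $i$ leaves with probability $\pi_i=Q(\bar k_i+1)/N$. Put $p=1/\E D=\lambda/\E N$. Grouping the messages by age, we find
\begin{align*}
&\sum_a|\PP(D=a)-p\,\PP(D\ge a)|\le\frac1\lambda\E\sum_i|\pi_i-p|\\
&\qquad\le\frac{\av{\,|\bar k_i-\rho|\,}}\lambda+\E\Big|\frac Qq-\frac N{\E N}\Big|\to0 .
\end{align*}
By induction on $a$, the left-hand side bounds $|\PP(D>a)-(1-p)^a|$ for every $a$. Since $p\to0$, statement (3) follows. \hfill$\square$

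\begin{corollary}
The conclusions of Theorem \ref{T2} hold on the spheres ${\mathbb S}^d$ whenever $d\to\infty$ and $S\to0$. In particular, for any fixed $\theta_0<\pi/2$, the centralised protocol satisfies
$$\lim_{d\to\infty}\ \sup_{0<\theta\le\theta_0}\ \sup_{\lambda>0}\big|S\,\E D-(e-1/\lambda)^+\big|=0 .$$
\end{corollary}

{\sc Proof.} Put $t=\cos\theta$. A coordinate of a uniform point, multiplied by $\sqrt d$, is asymptotically standard normal. So $S\to0$ is equivalent to $t\sqrt d\to\infty$, and we may assume that $t>0$.

For any $\vartheta\le\pi/2$ there are unit vectors $v_0,\ldots,v_d$ with all pairwise angles $\vartheta$, since their Gram matrix is positive semidefinite. Rotate them uniformly at random. Expanding $\E(\sum_jf(v_j))^2\ge0$ gives $\E f(v_0)f(v_1)\ge-\|f\|^2/d$. Averaging over $\vartheta$ shows that $\eta\le1/d$.

Write independent uniform points of $B(z)$ as $x=cz+\sqrt{1-c^2}\,v$ and $y=c'z+\sqrt{1-c'^2}\,v'$, with unit vectors $v,v'\perp z$. The density of $c$ on $[t,1]$ is proportional to $(1-c^2)^{(d-2)/2}$. Its logarithmic derivative is at most $-(d-2)t/(1-t^2)$, so $\E(c-t)\le(1-t^2)/((d-2)t)$. Also, $\E|v\cdot v'|\le d^{-1/2}$. If $x\sim y$, then
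$$t(1-t)\le x\cdot y-t^2\le(c-t)+(c'-t)+(1-t^2)|v\cdot v'| .$$
By Markov's inequality,
$$\tau\le\frac4{(d-2)t^2}+\frac2{t\sqrt d}\to0 .$$
Thus $\kappa\to0$. \hfill$\square$

{\it Remark.} Neither $\eta\to0$ nor $\tau\to0$ alone implies $SZ\to e$. Below, $u$ is the density of the stationary chain (\ref{chain}).

First take $M$ equally likely points, each a neighbour only of itself, so that $\eta=0$ and $S=1/M$. The balance of mass reads $\E[\|u\|^2/\int u]=eM$. The values of $u$ are distinct integers, so their variance is at least $(M^2-1)/12$. By Jensen's inequality, $eM\ge Z+(M^2-1)/(12Z)$, and hence $\limsup SZ<e$.

Next take the complete bipartite graph with $n$ vertices on each side, so that $\tau\to0$ and $S\to1/2$. Here $Z\to\infty$. Indeed, suppose that $Z$ is bounded along a subsequence. Then the masses $w_1,w_2\ge1/2$ of the two sides are tight. On each side, the values of $u$ below its maximum are distinct, so the mass of that side is at least $\min(\max u,n/2)/4$. Hence the largest mass of a vertex tends to $0$ in probability. In the limit we get a stationary chain $(w_1,w_2)$ with finite means, in which a success chooses a side in proportion to its mass and empties only the other side. Then $w_1-w_2$ is a stationary integrable martingale, and so is constant in time. But every success changes it, a contradiction. In particular, the bound $Z<e/S$ cannot follow from homogeneity alone.

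\section{Conclusions}

We have shown that the mean delay of the centralised protocol has a finite heavy-traffic limit, equal to the stationary mean mass of the chain (\ref{chain}). For small caps in high dimension, we have found the mean delay up to $o(1/S)$ at all input rates, together with its limiting distribution above the rate $e^{-1}$. To this order, no admissible protocol, centralised or not, does better.

Two questions remain open on the two-dimensional sphere. The first is whether $\E D\le Z_r$ for all large $\lambda$, as conjectured in \cite{FTG}. Theorem \ref{T2} gives this inequality only with the quantifiers reversed: for each fixed $\lambda$, it holds once $\kappa$ is small enough. The second is whether $SZ_r$, which lies between $e/2$ and $4e$, converges as $r\to0$.

\end{document}
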